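# Nonparametric Causal Mixture Models: A Complete Characterization of Generic Equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a causal mixture model, independent hidden categorical variables switch the mechanisms of disjoint sets of observed variables in a DAG. We determine which of these structures can be told apart when the graph, the number of mixing variables, their targets, their numbers of classes and all functional forms are unknown. We assume positive continuous densities on $[0,1]^n$ and generic mechanisms, meaning that they satisfy no analytic relation. Under these assumptions, two structures can generate the same distribution if and only if they are connected by three graphical moves. Every structure has an irreducible form, unique up to Markov equivalence of the graph that includes the mixing variables, and the distribution determines this form. Among irreducible structures, the hidden classes of a mixing variable are generically identifiable exactly when three of its targets have pairwise non-nested families.

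## 1 Introduction

Data often come from subpopulations that nobody recorded. In a sample of cells, for example, the phase of the cell cycle may change how some proteins are regulated, while a mutation changes the regulation of others. We would like to recover the regulatory graph, learn that there are two hidden factors, and find which proteins each of them affects.

Mameche, Kalofolias and Vreeken [2025] formalize this setting as a *causal mixture model* (CMM). Their analysis assumes linear Gaussian mechanisms and concerns the Markov equivalence class of the graph over the observed variables. In their experiments they also recover mixing targets, and they observe that sparse mixing helps to orient edges. This raises the basic question for the model: *what does the distribution reveal about the whole structure, without help from a parametric form?*

Conditional independence cannot answer this, because many different CMMs imply no independence at all.

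**Contributions.** We answer the question for generic, positive, continuous mechanisms on $[0,1]^n$.

- We characterize when two arbitrary structures can generate the same distribution, and show that this is decidable in polynomial time (Theorem 3.2). Without mixing variables, the criterion reduces to those of Verma and Pearl [1990] and Chickering [1995].
- For irreducible structures, we characterize when the hidden classes themselves can be recovered, again with the structure unknown (Theorem 3.3).

All results concern the population distribution. Complete proofs are in the appendices.

## 2 Causal Mixture Models

Let $G$ be a DAG on $V=\{1,\dots,n\}$. The *family* of $j$ is $F_j=\{j\}\cup\mathrm{pa}(j)$, and $F(A)=\bigcup_{j\in A}F_j$. The *width* of $A\subseteq V$ is the largest number of its nodes whose families are pairwise non-nested. An edge $i\to j$ is *covered* if $\mathrm{pa}(j)=F_i$.

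**Definition 2.1 (Structure and Model).** A *structure* $\mathcal S$ consists of a DAG $G$ and mixing variables $Z_1,\dots,Z_m$, $m\ge0$. Each $Z_i$ has $K_i\ge2$ classes and a nonempty target set $T_i\subseteq V$. The target sets are disjoint. The *label* of a node is its mixing variable, or "unmixed" if it has none.

A *model* with structure $\mathcal S$ makes the $Z_i$ independent, with positive class probabilities $\pi_{ik}$. It assigns positive continuous conditional densities on $[0,1]$, called *mechanisms*: one $p_j$ to each unmixed node, and one $p_{jk}$ per class to each target. Its observed density is

$$p(x)=\prod_{j\text{ unmixed}}p_j(x_j\mid x_{\mathrm{pa}(j)})\ \prod_{i=1}^m\ \sum_{k=1}^{K_i}\pi_{ik}\prod_{j\in T_i}p_{jk}(x_j\mid x_{\mathrm{pa}(j)}).\tag{1}$$

As with faithfulness, we must exclude mechanisms that are tuned to each other. For $u\in V$ and $y\in[0,1]$, the *section* $\theta^{u=y}$ is the tuple of all mechanisms whose family contains $u$, with $x_u$ set to $y$. It lies in the affine Banach space $\mathcal A_u$ of tuples of continuous functions $\eta_{jk}(x_{F_j\setminus u})$ that satisfy $\int\eta_{jk}\,dx_j=1$ for $j\ne u$. Let $\mathcal A_u^+$ be the open convex set of positive tuples.

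**Assumption 2.2 (Generic Mechanisms).** For every $u$, the only real-analytic function on $\mathcal A_u^+$ that vanishes at all sections $\theta^{u=y}$ is zero.

We call a model that satisfies this assumption *generic*. The name is justified in two senses.

**Lemma 2.3 (Genericity).** Fix a structure.

(a) For each $0\le r\le\infty$, generic models are comeager among the models with $C^r$ mechanisms.

(b) If $p_{jk}\propto\exp f_{jk}(1+x_{F_j})$ for independent Brownian sheets $f_{jk}$, then the model is generic with probability 1.

Below, topological statements refer to uniform convergence. The *uniform model* has uniform mechanisms and uniform class probabilities.

## 3 Characterization

We first describe the ambiguities, and then state that there are no others.

**Definition 3.1 (Moves).**

- **Reverse** a covered edge whose endpoints have the same label.
- **Split** a target set $T$ into nonempty parts $L$ and $U$, provided that $U$ has width at most two and $F(L)\subseteq\mathrm{pa}(c)$ for all $c\in U$. Each part gets its own mixing variable, with the original number of classes.
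- **Delete** a mixing variable that has a single target.

A structure is *irreducible* if no split or deletion applies, even after reversals. Splits and deletions decrease $\sum_i|T_i|^2$, so the moves take every structure to an irreducible one. We call the result an *irreducible form*.

Two structures are *Markov equivalent* if they have the same target sets and class numbers, and their DAGs are Markov equivalent after adding the edges $Z_i\to j$ for $j\in T_i$. For the observed graphs, this means equal skeletons, equal v-structures, and agreement on every edge whose endpoints have different labels.

**Theorem 3.2 (Equivalence of Causal Mixture Models).** For any two structures $\mathcal S,\mathcal S'$ on $V$, the following are equivalent.

1. Some generic model with structure $\mathcal S$ and some generic model with structure $\mathcal S'$ have the same density.
2. $\mathcal S$ and $\mathcal S'$ are connected by moves and their inverses.
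3. Their irreducible forms, however chosen, are Markov equivalent.

These conditions are decidable in polynomial time. When they hold, every $\mathcal S$-model in a comeager subset of a neighborhood of the uniform model shares its density with a generic $\mathcal S'$-model.

Thus the density of a generic model determines the irreducible form of its structure, and no finer structural invariant is determined by all such densities.

**Example.** Consider three variables and one mixing variable.

| Graph | Targets | Name |
|---|---|---|
| $1\to2\to3$ | $\{2,3\}$ | instrument |
| $1\to2\to3$ | $\{1,3\}$ | front door |
| $1\leftarrow2\to3$ | $\{1,3\}$ | confounded fork |

Together with the mirror images of the first two, these are five irreducible structures. None implies a conditional independence among the observed variables. Yet by Theorem 3.2, no two have generic models with the same density.

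In contrast, $1\to2\to3$ with targets $\{1,2,3\}$ is equivalent to the confounded fork: reverse $1\to2$, split off $\{2\}$, and delete its mixing variable.

Next, we turn from the structure to the subpopulations.

**Theorem 3.3 (Recovery of the Classes).** Let $\mathcal S$ be irreducible, and let $Z$ be a mixing variable with target set $T$.

(a) Suppose $T$ has width at least three, and take a generic model with structure $\mathcal S$. In every generic model with an irreducible structure and the same density, the mixing variable with target set $T$ has the same joint law with $X$ as $Z$ does, up to renaming classes.

(b) Suppose $T$ has width at most two. For a comeager set of models with structure $\mathcal S$, there is a generic model with the same structure and density in which $Z$ has different class probabilities, even up to renaming.

**Corollary 3.4 (Sparse Graphs).** Take a generic model with in-degrees at most $d$ and at least $2d+3$ targets per mixing variable. Its structure is irreducible. Among generic models with irreducible structure, its density determines the structure up to Markov equivalence, and the law of $(X,Z_1,\dots,Z_m)$ up to renaming.

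In this regime, hiding the mixing variables loses nothing at the population level, however many classes they have. The corollary also gives a nonparametric counterpart to the benefit of sparse mixing reported by Mameche et al. No mixing and global mixing leave just the ordinary equivalence class of $G$. In between, every edge that crosses the boundary of a target set is oriented.

## 4 Related Work

**Mixtures with a known graph.** Three conditionally independent views identify a mixture under rank conditions, while two in general do not [Kruskal, 1977; Hall and Zhou, 2003; Allman et al., 2009]. Extensions cover Markov processes [Kasahara and Shimotsu, 2009; Hu and Shum, 2012], small discrete DAGs [Allman et al., 2015] and large sparse DAGs [Gordon et al., 2023]. Our Lemma A.3 adapts the classical two-view ambiguity. The four-point comparison in Lemma B.5 descends from the arguments of Hu and Shum and of Allman et al. [2015].

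**Discovery in mixtures.** Besides Mameche et al., the closest work is Mazaheri et al. [2026]. For discrete data, one global mixing variable with a known number of classes, and sufficiently large sparse graphs, they recover the equivalence class of $G$. Rank tests also appear in Anandkumar et al. [2012] and Sgouritsa et al. [2013]. Lemma B.1, our first step, is a continuous version of this idea. Kumar et al. [2024] treat linear Gaussian mixtures of interventions, and Perry et al. [2022] orient edges from sparse shifts between observed environments.

**Equivalence with latent variables.** Ancestral graphs [Richardson and Spirtes, 2002] describe equivalence with respect to conditional independence. Dai et al. [2026] characterize distributional equivalence for linear non-Gaussian models. Assumption 2.2 is in the spirit of independent causal mechanisms [Janzing and Schölkopf, 2010] and of completeness conditions for instrumental variables [Newey and Powell, 2003].

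## 5 Conclusion

For generic causal mixture models, three moves account for all structural ambiguity.

**Limitations.** We need independent mixing variables with disjoint targets, and positive continuous densities on a cube. Our assumptions exclude the linear Gaussian model, so the results complement those of Mameche et al. We give no finite-sample test. Far from the uniform model, positivity constraints may separate particular densities of equivalent structures.

## A Preliminaries

In this section, we fix notation, develop the consequences of genericity, and carry out the moves on models.

### A.1 Posteriors

Fix a mixing variable $Z$ with targets $T$ and class probabilities $\pi$. We write $p_j=(p_{jk})_k$, use $\circ$ for the entrywise product, and let $p_B$ be the entrywise product of the $p_j$ with $j\in B$. For an ancestral set $W$, that is, one closed under taking parents, put

$$g^W=\pi\circ p_{T\cap W},\qquad w^W=g^W/\langle\mathbf 1,g^W\rangle,\qquad D^W=F(T\cap W).$$

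The marginal $p(x_W)$ is (1) with the nodes outside $W$ omitted. The vector $w^W$ is the posterior of $Z$ given $X_W$, and it depends only on the variables in its *scope* $D^W$.

Suppose $t\notin W$ and $W\cup t$ is ancestral. If $t\notin T$, then $w^{W\cup t}=w^W$. If $t\in T$, then

$$p(x_t\mid x_W)=\langle w^W,p_t\rangle,\qquad p(x_t\mid x_W)\,w^{W\cup t}=w^W\circ p_t.\tag{2}$$

### A.2 Generic Mechanisms

*Proof of Lemma 2.3.* Fix $u$ and abbreviate $\theta^y=\theta^{u=y}$.

(a) Let $\mathcal H$ be the direction space of $\mathcal A_u$, and fix a countable dense set of polynomial tuples $h\in\mathcal H$. For integers $N,N'\ge1$ and $\|h\|<1/N$, let $\mathcal B(h,N,N')$ consist of the models such that:

- $\|\theta^y-\theta^0\|\le1/(2N)$ for $y\le1/N'$;
- some holomorphic $\Psi$ on the ball of radius $1/N$ in the complexification of $\mathcal H$ satisfies $|\Psi|\le1$, $|\Psi(h)|\ge1/N'$, and $\Psi(\theta^y-\theta^0)=0$ for $y\le1/N'$.

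A nonzero analytic function on $\mathcal A_u^+$ vanishes on no open set, and has a bounded holomorphic extension near $\theta^0$. So these countably many sets cover the models that violate Assumption 2.2 at $u$.

Each set is closed by Montel's theorem: a bounded sequence of holomorphic functions on a ball of a separable Banach space has a subsequence that converges uniformly on compact sets to a holomorphic function [Mujica, 1986].

It remains to show that the interior is empty. Models with polynomial mechanisms are dense. Take one, with sections $\theta^y$, and add $\varepsilon\chi(x_u)h$ to its mechanisms. Here $\chi$ is smooth, has integral zero, and equals $e^{-1/y}$ near $0$. For small $\varepsilon>0$ this is a model.

If this model belonged to $\mathcal B(h,N,N')$, the analytic germ $\psi(y,t)=\Psi(\theta^y-\theta^0+th)$ would vanish on the curve $t=\varepsilon e^{-1/y}$. A nonzero germ has the form $t^k(\psi_k(y)+O(t))$, where $\psi_k$ vanishes to finite order, so it cannot vanish on that curve. Hence $\psi=0$. Then $\Psi(th)=0$ for small $t$, and by continuation $\Psi(h)=0$, a contradiction.

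(b) The sections $f^y$ of the sheets form a Brownian motion in a separable Banach space, and its increments have full support. By scaling and Blumenthal's zero-one law, almost surely every point of that space is a cluster point of $y^{-1/2}(f^y-f^0)$ as $y\to0$.

The lowest-order Taylor term at $f^0$ of an analytic function that vanishes on this path must then vanish everywhere, so the function is zero. Finally, exponentiating and normalizing, with the normalizers of node $u$ held fixed, is an analytic map onto $\mathcal A_u^+$ that sends $f^y$ to $\theta^y$. ∎

We use genericity only through the next lemma. Given $O\subseteq V$, assign a fixed finite number of values to each $x_u$, $u\in O$. The *data* on this grid are the restrictions to it of the mechanisms whose families meet $O$.

**Lemma A.1 (Substitution).** In a generic model, let $\Phi$ be a continuous polynomial in the data, with coefficients that do not depend on the grid. If $\Phi$ vanishes for every grid, then it vanishes for arbitrary continuous data, subject only to $\int\eta_{jk}\,dx_j=1$ for $j\notin O$.

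*Proof.* Pick $u\in O$, and give each other variable of $O$ distinct grid values. Then $\Phi$ is a polynomial in finitely many $u$-sections, whose positions vary independently. By Assumption 2.2, we can replace these sections one at a time by arbitrary elements of $\mathcal A_u$.

By interpolation, this gives arbitrary data for the mechanisms that contain $u$. Fix those data. By continuity the identity holds for all grids in $O\setminus u$, and we continue by induction. ∎

We call an application of the lemma *substituting at $O$*. Mechanisms that we do not mention keep their true data. Two choices recur.

- At finitely many values of $x_j$, a substituted $p_j$ can be any continuous function of the parents, because its integral can be corrected elsewhere.
- For $j\notin O$, a substituted $p_j$ can be a density that ignores parents and class and tends to a point mass.

In particular, with all other variables fixed:

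**(L)** The entries of $g^W$ are linearly independent functions of $x_u$ for each $u\in D^W$. The entries of $p_j$ satisfy no nonzero polynomial relation as functions of $x_j$.

### A.3 Moves on Models

**Lemma A.2 (Exact Moves).** The following operations preserve the density and genericity.

(a) Reversing a covered edge between equally labeled nodes. This also preserves the joint law of $X$ and the mixing variables, and the width of every target set.

(b) Making a target $j\in T$ with $F_j=F(T)$ unmixed. On structures, this is a deletion, preceded by a split if $T\ne\{j\}$.

*Proof.* Genericity passes along any analytic map from the old $\mathcal A_u^+$ onto the new one that sends sections to sections.

(a) For a covered edge $i\to j$, refactor each $m_k=p_{ik}p_{jk}$ in the other order. For $u\in F_j$, the sections of either factorization correspond bi-analytically to the sections of $m_k$, with any mechanism that does not contain $u$ held fixed. Other sections do not change.

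For the width, note that $i$ can be replaced by $j$ in any set of nodes with pairwise non-nested families. All families other than $F_i$ survive the reversal. So the width does not decrease, and by symmetry it does not change.

(b) Give $j$ the mechanism $\langle w^W,p_j\rangle$, where $W$ is the set of its predecessors. It depends only on $x_{F_j}$. The induced map on sections is analytic, and it is onto because $p_j$ may be chosen constant across classes. ∎

**Lemma A.3 (Reweighting).** Let $T=L\cup U$ be as in a split, now allowing $L=\emptyset$. Let $w,\tilde w$ be positive probability vectors that depend continuously on $x_{F(L)}$. If $\tilde w$ is close to $w$, there are mechanisms on $U$ with

$$\langle\tilde w,\tilde p_U\rangle=\langle w,p_U\rangle.$$

The construction is continuous on an open set of inputs, is the identity when $\tilde w=w$, and is inverted by exchanging $w$ and $\tilde w$.

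*Proof.* A finite poset of width at most two is a union of two chains [Dilworth, 1950]. Partition $U$ accordingly into two chains of nested families, one possibly empty. Let $\alpha$ and $\beta$ be the products of the mechanisms over initial segments of the first and the second chain. For all initial segments, define

$$\tilde w\circ\tilde\alpha=w\circ\alpha+\langle w,\alpha\rangle(\tilde w-w),\qquad\tilde\beta=\beta-\langle\tilde w-w,\beta\rangle\mathbf 1.$$

These maps fix $\mathbf 1$ and commute with integrating out the last node of a segment. For $\tilde w$ near $w$ they preserve positivity. The ratios of successive products are therefore mechanisms, and nestedness ensures that they have the right parents.

Since $\langle\mathbf 1,\tilde w-w\rangle=0$, expanding gives $\langle\tilde w\circ\tilde\alpha,\tilde\beta\rangle=\langle w\circ\alpha,\beta\rangle$. The remaining claims follow from the formulas. ∎

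## B Proof of Theorem 3.2

The main task is to transform two generic models $M,M'$ with the same density into a common structure. We first show that their graphs are Markov equivalent. We then align the models one sink at a time. Primes refer to $M'$ throughout.

### B.1 The Observed Graph

**Lemma B.1 (Finite Rank).** Generic models with the same density have Markov equivalent graphs $G,G'$.

*Proof.* For fixed $x_S$, consider the kernel $(x_i,x_j)\mapsto p(x_i,x_j,x_S)$. If $S$ d-separates $i$ and $j$ in $G$, its rank is at most $\prod_lK_l$. We claim that the rank is infinite in three cases:

1. $i$ and $j$ are adjacent;
2. $i\to k\leftarrow j$ with $k\in S$;
3. $i-k-j$ is an unshielded non-collider with $k\notin S$.

Otherwise, all minors of some size vanish, and we may substitute at $\{i,j\}$. Let $\kappa(x,y)=1+\sum_{s\ge1}4^{-s}\cos2\pi s(x-y)$, a doubly stochastic kernel of infinite rank. Make all substituted mechanisms uniform, with the following exceptions.

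In case 1, put $\kappa$ on the edge. In case 2, let $p_k=\kappa(x_i,x_j)$ at the fixed value of $x_k$. In both cases the resulting kernel is a positive multiple of $\kappa$. In case 3, put $\kappa$ on both edges. The result is $\int\kappa(x_i,x_k)\kappa(x_j,x_k)h(x_k)\,dx_k$ with $h>0$, a Gram kernel of infinite rank. Each case is a contradiction.

So $i$ and $j$ are nonadjacent exactly when some $S$ gives finite rank. For such an $S$, a common neighbor is a collider exactly when it lies outside $S$. The density thus determines the skeleton and the v-structures, which characterize Markov equivalence [Verma and Pearl, 1990]. ∎

### B.2 Paired Mixing Variables

We call two models with the same density and Markov equivalent graphs *aligned outside $W$* if the following hold.

- Some ordering of $V\setminus W$ is a final segment of a topological order of both graphs. Hence $W$ is ancestral in both, and nodes outside $W$ have the same parents in both.
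- The mixing variables with a target outside $W$ form *pairs* $(Z,Z')$ with $T\setminus W=T'\setminus W$ and $K=K'$.
- Both models are generic once the mechanisms of unmixed nodes outside $W$ are omitted from the sections. We never use those mechanisms.

For $t\notin W$, let $W_t$ be the set of its predecessors, including $W$. A pair may be marked as *locked*, which requires $w^W=w'^W$.

The *exposed set* $E$ of a pair is $D^W$ if the pair is locked. Otherwise, it consists of the $u\in D^W$ that fail to be a parent of some node in $T\setminus W$. Define $E'$ in the same way. The lemmas of this subsection concern one pair, and also hold with the models exchanged.

**Lemma B.2 (Linking the Posteriors).**

(a) Let $c\in T\setminus W$ with $D^{W_c}\not\subseteq\mathrm{pa}(c)$. There is a continuous invertible matrix $R_c(x_{\mathrm{pa}(c)})$, with column sums one, such that $w'^{W_c}=R_cw^{W_c}$ and $p_c=R_c^\top p'_c$.

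(b) For each $u\in E$ there are a set $B\subseteq T\setminus W$ of children of $u$ and a continuous invertible matrix $R$, not depending on $x_u$, such that

$$w'^W=\int R\,(w^W\circ p_B)\,dx_B.\tag{3}$$

*Proof.* (a) Fix $x_{\mathrm{pa}(c)}$. By (2), $\langle w^{W_c},p_c\rangle=\langle w'^{W_c},p'_c\rangle$. By (L), the left side has rank $K$ as a kernel between $x_c$ and the remaining variables. Hence the entries of $p_c$ and of $p'_c$ are bases of one space.

This defines $R_c$, and comparing coefficients gives the identity for the posteriors. Integrating over $x_c$ gives the column sums. Expressing $R_c$ through Gram matrices gives continuity.

(b) For a locked pair, take $R=I$ and $B=\emptyset$. Otherwise, let $c$ be the first node of $T\setminus W$ that lacks the parent $u$, and let $B$ contain the earlier nodes of $T\setminus W$. Multiplying the identity in (a) by $\prod_{t\in B}p(x_t\mid x_{W_t})$ gives $w'^W\circ p'_B=R_c(w^W\circ p_B)$. Now integrate over $x_B$ in reverse order. ∎

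**Lemma B.3 (Equal Scopes).** If $E$ or $E'$ is nonempty, then $D^W=D'^W$ and $E=E'$.

*Proof.* Let $u\in E$, and suppose that $t\in D^W\setminus D'^W$. By (L), there are points $x,x^*$ that differ only in $x_t$ and for which the entrywise ratio $\delta=g^W(x^*)/g^W(x)$ is not a multiple of $\mathbf 1$.

The right side of (3) does not depend on $x_t$. Equate its values at two values of $x_t$, clear denominators, and substitute at $u$. Let $p_B$ tend to a point mass. Rescale, class by class, the values of one mechanism of $T\cap W$ that contains $u$. This makes $g^W(x)$ an arbitrary vector $\lambda$, and $g^W(x^*)=\delta\circ\lambda$. We obtain

$$\langle\delta,\lambda\rangle R\lambda=\langle\mathbf 1,\lambda\rangle R^*(\delta\circ\lambda)\quad\text{for all }\lambda,$$

where $R,R^*$ are the values of the matrix at the two points. Choosing $\langle\mathbf 1,\lambda\rangle=0\ne\langle\delta,\lambda\rangle$ contradicts invertibility.

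Thus $D^W\subseteq D'^W$. It follows that $E'\ne\emptyset$, and symmetry gives equality. ∎

**Lemma B.4 (No Hidden Independence).** Write $D=D^W$, and suppose that $F_j=D$ for some $j\in T\cap W$. Let $t\in D$ and $A\subseteq W\setminus t$. If $A\cup t$ contains $j$ and some $u\in E$, then $Z'$ and $X_t$ are dependent given $X_A$ in $M'$.

*Proof.* By Lemma B.3, both posteriors depend only on $x_D$. We may therefore freeze the variables outside $D\cup B$ in (3). The joint density of $(X_W,Z')$ is then $H(x_W)h(x_D)$, where

$$h=\int R\,(g^W\circ p_B)\,dx_B$$

and $H>0$ is the product of the other factors of $p(x_W)$.

Independence would mean that the vectors $\int Hh\,dx_{W\setminus(A\cup t)}$ at two values of $x_t$ are parallel. This is a polynomial identity in which neither $x_u$ nor $x_j$ is integrated.

Substitute at $u$, and let $p_B$ tend to a point mass. Since $F_j=D$ and $R$ is invertible, we can choose $p_j$ so that $h$ is the first unit vector at one value of $x_t$ and the second at the other. The two integrals are then not parallel. ∎

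**Lemma B.5 (Locking).** Suppose $U=T\setminus W$ has width at least three. Suppose also that, for each $t\in U$ other than the first, some variable of $D^{W_t}$ fails to be a parent of some node of $U\setminus W_t$. Then, after renaming the classes of $Z'$, we have $w^V=w'^V$, and hence $w^W=w'^W$.

*Proof.* Choose $a<b<c$ in $U$ with pairwise non-nested families and with $c$ as early as possible. Pick

$$v\in F_a\setminus F_b,\qquad u_1\in F_a\setminus\mathrm{pa}(c),\qquad u_2\in F_b\setminus\mathrm{pa}(c).$$

Let $B$ contain the nodes of $U$ strictly between $b$ and $c$. By the choice of $c$, each of their families contains $F_a$ or $F_b$, and hence $u_1$ or $u_2$.

Let $\rho$ be row $l$ of $R_c$. As in Lemma B.2(b),

$$H:=\int\langle\rho,\ g^{W_b}\circ p_b\circ p_B\rangle\,dx_B=\langle\mathbf 1,g^{W_b}\rangle\,w_l'^{W_b}\cdot p'_{bl}.$$

On the right, $p'_{bl}$ does not depend on $x_v$, and the other factors do not depend on $x_b$. So on a $2\times2$ grid in $(x_v,x_b)$ we have $H_{11}H_{22}=H_{12}H_{21}$.

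Substitute at $\{u_1,u_2\}$, on which $\rho$ does not depend, and let $p_B$ tend to a point mass at an arbitrary point. For $k\ne k'$, choose $p_a$ so that $g^{W_b}$ equals the unit vectors $e_k,e_{k'}$ at the two values of $x_v$. Let $p_b$ equal $e_k,e_{k'}$ at the two values of $x_b$.

Then $H_{12}=H_{21}=0$, while $H_{11}$ and $H_{22}$ are values of $\rho_k$ and $\rho_{k'}$. Shrinking the grid to a point gives $\rho_k\rho_{k'}=0$ everywhere.

Thus each row of $R_c$ has at most one nonzero entry. Being invertible with column sums one, $R_c$ is a permutation matrix, and by continuity it is constant. Rename the classes so that $R_c=I$. By (2), the posteriors agree on $W_c\cup c$.

It remains to move forward. Suppose the posteriors agree on $W_t$ for some later $t\in U$. By hypothesis, the proof of Lemma B.2(b) applies to $W_t$. It gives a variable $u$ and a node $\bar c\ge t$ with

$$g^{W_t}=\int R_{\bar c}\,(g^{W_t}\circ p_{\bar B})\,dx_{\bar B}.$$

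Substituting at $u$ makes $g^{W_t}$ arbitrary and $p_{\bar B}$ an arbitrary point mass, so $R_{\bar c}=I$. The posteriors therefore agree on $W_{\bar c}\cup\bar c$. We repeat this until $U$ is exhausted. ∎

### B.3 From Local to Global Alignment

**Lemma B.6 (Local Alignment).** Let the models be aligned outside $W\ne\emptyset$, and assume:

- **(P1)** Every unlocked pair has $E\ne\emptyset$.
- **(P2)** No unpaired mixing variable of either model has a target whose family contains the families of all its targets.
- **(P3)** For no pair does $G$ contain a covered edge $o\to t$ with $o,t\in T\cap W$, $o\in E$ and $t\notin E$.

Let $j$ be a sink of $G[W]$. Then reversals inside $W$, applied to $M'$, align the models outside $W\setminus j$.

*Proof.* By (P1) and Lemma B.3, partners have equal scopes. Write $F=F_j$, and let $C$ consist of $j$ and its children in $G'[W]$.

*Step 1: The shape of $C$.* Let $c\in C\setminus j$. A $G'$-parent of $c$ outside $F$ would form a v-structure with $j$ that $G$ lacks. A node of $F$ not adjacent to $c$ would form a v-structure at $j$ that $G'$ lacks. Hence $C$ can be ordered as $j=c_0,\dots,c_r$ with

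$$F'_{c_s}=(F\setminus C)\cup\{c_0,\dots,c_s\}.\tag{4}$$

If the nodes of $C$ have a common label in $M'$, reversals can put them in any order. Putting $j$ last makes it a sink of $G'[W]$. It thus suffices to show that $C$ has a common label, and that this label can be matched with the label of $j$ in $M$.

*Step 2: The mixing variables that meet $C$.* Say that a mixing variable *crosses* if its scope on $W$ contains $j$ and is not contained in $F$. In $M$, only the mixing variable $Z$ of $j$, if there is one, has $j$ in its scope. In $M'$, those with $j$ in their scope are exactly those with a target in $C$.

By (P2), $Z$ crosses if it is unpaired. An unpaired $Z'$ with a target in $C$ also crosses. Otherwise, by (4), the family of its last target in $C$ would contain the families of all its targets.

Fix $x_{\mathrm{pa}(j)}$, and let $\mathcal L$ be the span of the functions $x_j\mapsto p(x_W)$ as $x_{W\setminus F}$ varies. If nothing crosses in $M$, then $\dim\mathcal L=1$. Otherwise, by (L), the $p_{jk}$ form a basis of $\mathcal L$, and no basis of $\mathcal L$ satisfies a nonzero polynomial relation.

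Let $I$ index the crossing variables of $M'$. Then

$$p(x_W)=f(x_{W\setminus F})\,h(x_j)\prod_{i\in I}\langle a_i(x_{W\setminus F}),\,b_i(x_j)\rangle,$$

where $f,h>0$, $a_i=\pi'_i\circ p'_{(T'_i\cap W)\setminus C}$ and $b_i=p'_{T'_i\cap C}$.

Substitution at $W\setminus F$ makes the vectors $a_i$ arbitrary, so the products $\prod_ia_{il_i}$ are linearly independent. Substitution at $j$ shows the same for the products $\prod_ib_{il_i}$. Therefore the functions $h\prod_ib_{il_i}$ form a basis of $\mathcal L$.

If $|I|\ge2$, four of them satisfy a relation $\phi_{11}\phi_{22}=\phi_{12}\phi_{21}$, which is impossible. So both models have the same number of crossing variables, zero or one. In the latter case their class numbers agree. Since partners have equal scopes, we conclude:

- If $j$ is unmixed in $M$, then $C$ is unmixed in $M'$, and we are done.
- Otherwise, exactly one $Z'$ has targets in $C$. It is the partner of $Z$ if $Z$ is paired. If $Z$ is unpaired, then $Z'$ is unpaired and $K'=K$.

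*Step 3: In the second case, $C\subseteq T'$.* Suppose not, and let $c_s$ be the last node of $C$ that is unmixed in $M'$. The Markov property of $M'$ gives

$$X_{c_s}\perp\!\!\!\perp Z'\mid X_{\mathrm{pa}'(c_s)}.\tag{5}$$

First suppose that $Z$ crosses. Let $\mu_l(x_F)$ be the joint density of $X_F$ and $Z'=l$. For fixed $x_{\mathrm{pa}(j)}$, it is a positive multiple of the basis function $hb_l$ from Step 2. Hence $\mu=N(x_{\mathrm{pa}(j)})\,p_j$ with $N$ continuous and invertible.

By (5), the vectors $\int\mu\,dx_{c_{s+1}}\cdots dx_{c_r}$ at two values of $x_{c_s}$ are parallel. Here $x_j$ is not integrated. Substitution at $j$ makes $\mu$ arbitrary, a contradiction.

Now suppose that $Z$ does not cross. Then $Z$ is paired, $D^W=D'^W=F$, and $E=E'\ne\emptyset$. By (5) and Lemma B.4, $E$ misses $F'_{c_s}$. Thus

$$E\subseteq\{c_{s+1},\dots,c_r\}\subseteq T'.$$

In a topological order of $G[W]$, let $o$ be the last node of $E$, and let $t$ be the next node of $F$. It exists because $j\notin E$.

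Temporarily reorder $c_{s+1},\dots,c_r$ in $M'$ so that $o$ is last and has family $F$. Apply Lemma B.4 with the models exchanged, and with $o$ in the roles of both $j$ and $u$. It shows that in $M$, each of $X_o$ and $X_t$ depends on $Z$ given its predecessors. Hence $o,t\in T$, and $F_o,F_t\subseteq F$.

By (4), $o$ is adjacent to all other nodes of $F$. So its parents in $G$ are exactly the earlier nodes of $F$, and $o\to t$. Suppose one of these parents, $e$, is not adjacent to $t$. Then $e,t\notin C$, so $e\to o\leftarrow t$ is a v-structure of $G'$ that $G$ lacks. Hence $o\to t$ is covered, contradicting (P3). ∎

We now extend this local step to the whole structure.

**Lemma B.7 (Global Alignment).** If two generic models have the same density, then moves, without inverses, take their structures to a common structure.

*Proof.* By Lemma B.1, the models are aligned outside $W=V$. We repeat the following round.

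*1. Close pairs.* Consider each unlocked pair with $E=\emptyset$. By Lemma B.3, also $E'=\emptyset$. Put $U=T\setminus W$.

If $U$ has width at least three, lock the pair by Lemma B.5. Its second hypothesis holds because the pair was not closed in the earlier rounds with $W=W_t$. Reversals since then have changed neither $D^{W_t}$ nor the families outside $W_t$.

If $U$ has width at most two, split it from $T\cap W$ and from $T'\cap W$ wherever these are nonempty. Both structures now have a mixing variable with targets $U$ and $K$ classes. We set it aside, and no later move involves it.

In the two models, replace the mechanisms of $U$ by uniform unmixed ones. This divides both densities by $\prod_{t\in U}p(x_t\mid x_{W_t})$, so the models remain aligned. Now (P1) holds.

*2. Simplify.* Apply Lemma A.2(b) to unpaired mixing variables until (P2) holds. Then reverse edges that violate (P3). Such a reversal keeps $E$ fixed and decreases the number of edges in $T\cap W$ that leave $E$, so this terminates.

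*3. Remove a sink.* If $W=\emptyset$, stop. Otherwise apply Lemma B.6 and remove $j$ from $W$. Locked pairs stay locked, since equal joint laws with $X_W$ have equal marginals.

At the end, the graphs have the same skeleton and a common topological order. Every mixing variable is paired or set aside. The structures are therefore equal. ∎

### B.4 Completing the Proof

*Proof of Theorem 3.2.* Lemma B.7 gives $1\Rightarrow2$.

For $2\Rightarrow1$, call a set $\mathcal P$ of densities *large* for a structure if the models with density in $\mathcal P$ are comeager in some neighborhood of the uniform model. We show that each move preserves largeness in both directions.

- A reversal is a density-preserving homeomorphism of model spaces that sends the uniform model to the uniform model.
- For a split, apply Lemma A.3 with $w\propto\pi\circ p_L$ and a constant vector $\tilde w$. Near the uniform model, it identifies split models with pairs consisting of an unsplit model of the same density and $\tilde w$.
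- For a deletion at $j$, identify a model with the model that uses $\langle\pi,p_j\rangle$ at $j$, together with $\pi$ and the differences $p_{jk}-p_{j1}$.

In the last two cases, one space is locally the product of the other with a factor that does not affect the density. For nonempty Polish spaces, $A\times Y$ is comeager exactly when $A$ is, by the Kuratowski–Ulam theorem [Kechris, 1995]. So largeness is preserved.

By Lemma 2.3, the densities of generic $\mathcal S'$-models are large for $\mathcal S'$, and hence for $\mathcal S$. This proves the last claim of the theorem. Intersecting with the generic $\mathcal S$-models proves statement 1.

If statement 2 holds, then it also holds for any irreducible forms of the two structures, and so does statement 1. Lemma B.7 takes these forms to a common structure. By irreducibility it uses only reversals, which gives statement 3.

For $3\Rightarrow2$, recall that Markov equivalent DAGs are connected by reversals of covered edges on which they differ [Chickering, 1995]. Apply this to the DAGs that include the mixing variables. An edge between observed nodes is covered there exactly when it is covered in $G$ and its endpoints have the same label.

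Finally, every decision in the proof of Lemma B.7 depends only on the structures. To test equivalence, run that procedure on the structures alone, and reject if one of the graphical conclusions above fails. Equivalent structures have generic models with a common density, so they are never rejected. A completed run exhibits the moves. There are $n+1$ rounds, each of polynomial cost. ∎

## C Proofs of Theorem 3.3 and Corollary 3.4

*Proof of Theorem 3.3.* (a) Run the procedure of Lemma B.7 on the two models. By irreducibility, it performs no split or deletion. The variable $Z$ is eventually paired with a variable $Z'$ that has the same targets, and this pair is eventually closed.

Reversals preserve the width of $T$. If $U$ had width at most two at closing, then $T\cap W$ would be nonempty and a split would apply. So Lemma B.5 applies and gives $w^V=w'^V$. Neither reversals nor setting other variables aside change these two functions. The original models thus have equal densities and equal posteriors.

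(b) Apply Lemma A.3 with $L=\emptyset$, $w=\pi$ and $\tilde w=\pi+\delta$, where $\delta$ is a rational vector with sum zero. For each $\delta$, this is a density-preserving homeomorphism between open sets of models. Outside a meager set, therefore, all images of a model that are defined are generic. For small $\delta\ne0$, the image is defined and $\pi+\delta$ is not a permutation of $\pi$. ∎

*Proof of Corollary 3.4.* Reversals preserve the maximum in-degree. A chain of nested families has at most $d+1$ members, so by Dilworth's theorem every target set has width at least three.

In a split, each chain in $U$ has at most $d+1-|L|$ members. This would give $|T|\le2d+2-|L|$, so no split applies. No deletion applies either, and the structure is irreducible.

Theorems 3.2 and 3.3(a) now determine the structure and each posterior. The mixing variables are independent given $X$, so their joint law with $X$ is determined too. ∎
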